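\documentclass[12pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\indept}{\mathrel{\perp\mspace{-10mu}\perp}}
\newcommand{\R}{\mathbb{R}}

\title{Testability of Reverse Causality:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Breunig and Burauel (2021) that a nonlinear model with additive errors and control variables can be reversed only if the conditional log density of the regressor solves a third-order linear differential equation. Under the reverse model, the two partial derivatives of the joint log density and the constant function are linearly dependent as functions of the regressor. The differential equation says that their Wronskian is zero. For positive densities, the same dependence shows that the denominator in the equation never vanishes, a point that earlier derivations assume or leave open.
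\end{abstract}

\section{Introduction}

A regression of $Y$ on $X$ has no causal interpretation if it is $Y$ that causes $X$, and instruments that could detect this are often unavailable. Building on Hoyer et al.\ (2009), Breunig and Burauel (2021) show that nonlinearity and additive errors make the causal direction testable without instruments, even when the errors are heteroskedastic in a vector of controls $W$. Their main theorem states that a model and its reverse can both hold only if the log density of $X$ given $W$ solves a certain differential equation at every point.

We derive this theorem from a single first-order identity. Let $\pi(x,y)$ be the log density of $(X,Y)$ at a given value of the controls. Under the reverse model, $1$, $\partial_x\pi$ and $\partial_y\pi$ are linearly dependent as functions of $x$. Their Wronskian therefore vanishes, and this is the differential equation. We differentiate no quotient and use no theory of differential equations.

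The coefficients of the equation have $\partial_x\partial_y\pi$ as their denominator. To obtain the equation at \emph{every} point, one must also exclude zeros of this function. We do so with a connectedness argument based on the same identity. The proof relies on elementary calculus only.

\paragraph{Related literature}
The differential equation is due to Hoyer et al.\ (2009, Theorem~1). They compute the ratio of two second derivatives of $\pi$ under each model, differentiate both ratios, and compare. Their conclusion is limited to points where the denominator is nonzero. Breunig and Burauel (2021) carry this calculation over to controls and heteroskedasticity, and do not discuss zeros of the denominator. Conditioning on further variables to return to the bivariate case is also used by Peters et al.\ (2014).

The shortest earlier derivation known to us is that of Zhang and Hyv\"arinen (2009, Theorem~1). They set a cross derivative of a log density to zero, check that the reverse regression function has nonzero slope, solve for the reciprocal of that slope, and differentiate the resulting quotient. Our identity is an integrated form of their cross derivative condition, and the Wronskian replaces the other three operations. This saving is modest. The larger one concerns the denominator. The only earlier route to its nonvanishing that we know is their Theorem~8, a classification into five cases. Its long proof is only outlined, and it assumes at the outset that the zeros are discrete. We need neither the classification nor that assumption.

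The first-order identity itself is not new. It is the additive case of the continuity equation in Xi et al.\ (2025, Section~4). They combine the continuity equations of both causal directions into a second-order condition, from which they recover the equation of Hoyer et al.\ (2009). Janzing and Steudel (2010, Lemma~1) state the differentiated identity and integrate it to describe the marginal density by three constants. What we add is the reading of the equation as a Wronskian and the argument that excludes zeros of the denominator.

\medskip
Section~\ref{sec:test} sets out the two models and states the theorem and its consequences. Section~\ref{sec:concl} concludes. The theorem is proved in Appendix~\ref{app:proof}.

\section{Testing Reverse Causality}\label{sec:test}

We first recall the setting of Breunig and Burauel (2021) and then state their result, with attention to where its terms are defined.

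\subsection{Model and Assumptions}

Let $X$ and $Y$ be scalar random variables and $W$ a random vector. The \emph{model} is
\begin{equation}\label{eq:model}
Y=h(X,W)+U,\qquad U=\sigma(W)\,\varepsilon,\qquad \varepsilon\indept(X,W),
\end{equation}
and the \emph{reverse model} is
\begin{equation}\label{eq:reverse}
X=\tilde h(Y,W)+\tilde U,\qquad \tilde U=\tilde\sigma(W)\,\tilde\varepsilon,\qquad \tilde\varepsilon\indept(Y,W),
\end{equation}
where $\sigma,\tilde\sigma>0$. The letter $f$ stands for densities, so that, for example, $f_{U|W}(u|w)=f_\varepsilon(u/\sigma(w))/\sigma(w)$.

\begin{assumption}[Regularity]\label{ass:reg}
For each $w$, third derivatives of $h(\cdot,w)$, $\tilde h(\cdot,w)$, $f_{X|W}(\cdot|w)$, $f_{Y|W}(\cdot|w)$, $f_\varepsilon$ and $f_{\tilde\varepsilon}$ exist on $\R$.
\end{assumption}

\begin{assumption}[Nonlinearity]\label{ass:nonlin}
For each $w$, neither $h(\cdot,w)$ nor $\tilde h(\cdot,w)$ is affine.
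\end{assumption}

From now on we condition on $W=\bar w$ and drop $\bar w$ from the notation. Thus $f_X$, $f_Y$, $f_U$, $f_{\tilde U}$ are conditional densities. We write $\xi$, $\eta$, $\nu$, $\tilde\nu$ for their logarithms, in this order. The scale factors are absorbed in $\nu$ and $\tilde\nu$, so heteroskedasticity needs no further attention. Under \eqref{eq:model}, the conditional density of $(X,Y)$ is $p(x,y):=f_X(x)f_U(y-h(x))$. Put
\[
\phi_1(x,y):=\partial_x^2\big[\nu(y-h(x))\big],\qquad
\phi_2(x,y):=\partial_x\partial_y\big[\nu(y-h(x))\big],
\]
and
\[
G_1:=\frac{\partial_x\phi_2}{\phi_2},\qquad
G_2:=\frac{\phi_1\,\partial_x\phi_2-\phi_2\,\partial_x\phi_1}{\phi_2}.
\]
These are the coefficients of Breunig and Burauel (2021, Appendix~A).\footnote{They define $\phi_1$ and $\phi_2$ as the same derivatives. In their expanded formula for $\phi_1$, the term containing $h''$ is printed with the factor $\sigma^{-2}$, whereas the chain rule gives $\sigma^{-1}$. The difference disappears if $\varepsilon$ is rescaled so that $\sigma(\bar w)=1$.} They depend only on $h$ and $\nu$.

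\subsection{Testability}

\begin{theorem}\label{thm}
Suppose that Assumption~\ref{ass:reg} and both models \eqref{eq:model} and \eqref{eq:reverse} hold. Then the following is true for almost every value $\bar w$ of $W$.
\begin{enumerate}
\item[(i)] The differential equation
\begin{equation}\label{eq:ode}
\xi'''(x)=\xi''(x)\,G_1(x,\bar y)+G_2(x,\bar y)
\end{equation}
holds wherever its terms are defined, that is, wherever $p(x,\bar y)>0$ and $\phi_2(x,\bar y)\neq0$.
\item[(ii)] If Assumption~\ref{ass:nonlin} also holds and $p$ is positive, then $\phi_2$ has no zeros. Hence \eqref{eq:ode} holds for all $x\in\R$ and any choice of $\bar y$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:proof}. The idea is to move the point $(x,\bar y)$ in the direction $(\tilde h'(\bar y),1)$. To first order this leaves the reverse error $x-\tilde h(y)$ unchanged, so $\log p$ changes at the rate $\eta'(\bar y)$. Neither the direction nor the rate depends on $x$, which gives the linear dependence.

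\begin{remark}[Range of $x$]
Breunig and Burauel (2021, Theorem~1) assert \eqref{eq:ode} for all $x$ and some $(\bar y,\bar w)$. If $x$ ranges over the points where the equation is defined, this is contained in part~(i). If $x$ ranges over $\R$, the assertion presupposes that the logarithms $\xi(x)$ and $\nu(\bar y-h(x))$ exist for all $x$. This already makes $p$ positive, so part~(ii) applies. Indeed, if $p(\cdot,\bar y)>0$, then $f_X$ and $f_{\tilde U}$ have no zeros by the factorization \eqref{eq:factor} below, and so
\[
\{f_Y>0\}=h(x)+\{f_U>0\}\qquad\text{for every }x.
\]
Since $h$ is continuous and not constant, the nonempty set $\{f_Y>0\}$ is invariant under all small shifts. It therefore equals $\R$, and $p>0$.

Without this presupposition, \eqref{eq:ode} may be defined nowhere. For instance, let $X$, $Y$ and $W$ be independent, let $X$ and $Y$ have smooth symmetric densities supported in $[-1,1]$, and let $h=\tilde h$ be a smooth nonzero function that vanishes on $[-1,1]$. Both models and both assumptions hold, but $\phi_2=0$ wherever $p>0$.
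\end{remark}

\begin{remark}[Form of the exceptional densities]
In the setting of part~(ii), there are constants $a$, $b$, $c$ such that
\begin{equation}\label{eq:solved}
\xi(x)=a+bx+c\int_0^x\nu'(-h(t))\,dt-\nu(-h(x)).
\end{equation}
To see this, note that $\tilde h'(0)\neq0$ by \eqref{eq:mixed} below, solve \eqref{eq:score} for $\pi_x$ at $y=0$, and integrate. For given $h$ and $\nu$, the log densities that admit a reverse model thus lie in an explicit affine space of dimension at most three. Hoyer et al.\ (2009) and Breunig and Burauel (2021) obtain this count by solving \eqref{eq:ode} through variation of constants.

Exceptional cases do occur. The bivariate logistic density of Gumbel (1961) factors as
\[
\frac{2e^{-x-y}}{(1+e^{-x}+e^{-y})^3}
=\frac{e^{-x}}{(1+e^{-x})^2}\cdot\frac{2e^{-u}}{(1+e^{-u})^3},
\]
where $u=y+\log(1+e^{-x})$. Being symmetric in $x$ and $y$, it satisfies both models and all hypotheses of part~(ii).
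\end{remark}

The contrapositive of Theorem~\ref{thm} gives testability. For case~(b) below, note that $\phi_2(x,y)=-h'(x)\,\nu''(y-h(x))$.

\begin{corollary}
Suppose that model \eqref{eq:model} holds and that, for all $\bar w$ in a set of positive probability, either
\begin{enumerate}
\item[(a)] equation \eqref{eq:ode} fails at some point where its terms are defined, or
\item[(b)] $p$ is positive and $h'$ or $\nu''$ has a zero.
\end{enumerate}
Then there is no reverse model \eqref{eq:reverse} for which Assumptions~\ref{ass:reg} and~\ref{ass:nonlin} hold.
\end{corollary}

\section{Conclusion}\label{sec:concl}

The testability theorem of Breunig and Burauel (2021) rests on one linear relation between the first derivatives of the joint log density. Eliminating the coefficients of this relation gives their differential equation, and integrating it gives the three-dimensional family that contains all exceptional log densities. Nonlinearity enters only to ensure that the equation is defined everywhere.

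\section{Bibliography}

\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=2pt}
\item Breunig, C. and P. Burauel (2021). ``Testability of reverse causality without exogenous variation''. arXiv:2107.05936.
\item Gumbel, E. J. (1961). ``Bivariate logistic distributions''. \emph{Journal of the American Statistical Association} 56, pp.~335--349.
\item Hoyer, P. O., D. Janzing, J. M. Mooij, J. Peters, and B. Sch\"olkopf (2009). ``Nonlinear causal discovery with additive noise models''. \emph{Advances in Neural Information Processing Systems} 21, pp.~689--696.
\item Janzing, D. and B. Steudel (2010). ``Justifying additive noise model-based causal discovery via algorithmic information theory''. \emph{Open Systems \& Information Dynamics} 17. arXiv:0910.1691.
\item Peters, J., J. M. Mooij, D. Janzing, and B. Sch\"olkopf (2014). ``Causal discovery with continuous additive noise models''. \emph{Journal of Machine Learning Research} 15, pp.~2009--2053.
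\item Xi, J., H. Dance, P. Orbanz, and B. Bloem-Reddy (2025). ``Distinguishing cause from effect with causal velocity models''. \emph{International Conference on Machine Learning}. arXiv:2502.05122.
\item Zhang, K. and A. Hyv\"arinen (2009). ``On the identifiability of the post-nonlinear causal model''. \emph{Conference on Uncertainty in Artificial Intelligence}. arXiv:1205.2599.
\end{list}

\appendix
\section{Irreversibility Proof}\label{app:proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm}}]
Steps~1 and~2 prove part~(i) and replace the whole calculation of Breunig and Burauel (2021). Step~3 proves part~(ii).

\medskip\noindent
\textbf{Step 1.} Each model gives a continuous version of the density of $(X,Y)$ given $W=\bar w$. Hence, for almost every $\bar w$ and all $(x,y)$,
\begin{equation}\label{eq:factor}
p(x,y)=f_X(x)\,f_U(y-h(x))=f_Y(y)\,f_{\tilde U}(x-\tilde h(y)).
\end{equation}
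On the open set $\{p>0\}$, let $\pi:=\log p=\eta(y)+\tilde\nu(x-\tilde h(y))$, and denote its partial derivatives by subscripts. The chain rule gives
\begin{equation}\label{eq:score}
\pi_y+\tilde h'(y)\,\pi_x=\eta'(y).
\end{equation}

\noindent
\textbf{Step 2.} At $y=\bar y$, identity \eqref{eq:score} says that $1$, $\pi_x$, $\pi_y$ are linearly dependent functions of $x$. So their Wronskian $\pi_{xx}\,\partial_x\pi_{xy}-\pi_{xy}\,\partial_x\pi_{xx}$ is zero. By the first factorization in \eqref{eq:factor}, $\pi_{xx}=\xi''+\phi_1$ and $\pi_{xy}=\phi_2$. Therefore
\[
\phi_2\,(\xi'''+\partial_x\phi_1)=(\xi''+\phi_1)\,\partial_x\phi_2,
\]
and division by $\phi_2$ gives \eqref{eq:ode}.

\medskip\noindent
\textbf{Step 3.} Now let $p>0$ and let Assumption~\ref{ass:nonlin} hold. We show that the zero set of $\nu''$ is open. Suppose $\nu''(u)=0$, and put $k:=\nu'(u)$ and $B:=\xi'-kh'$. Inserting $\pi=\xi(x)+\nu(y-h(x))$ in \eqref{eq:score} gives
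\begin{equation}\label{eq:product}
\big[1-h'(x)\tilde h'(y)\big]\big[\nu'(y-h(x))-k\big]=\eta'(y)-k-\tilde h'(y)B(x).
\end{equation}
At points with $y=h(x)+u$, the second bracket and its partial derivative in $x$ both vanish. Differentiating \eqref{eq:product} in $x$ and evaluating at these points, we get
\begin{equation}\label{eq:curve}
\tilde h'(h(x)+u)\,B'(x)=0\qquad\text{for all }x.
\end{equation}

As $h$ is not affine, $(h')^2$ is not constant, so $h'(x_0)h''(x_0)\neq0$ for some $x_0$. Let $y_0:=h(x_0)+u$. On a small open interval $I$ around $x_0$ we have $h'h''\neq0$ and $\tilde h'(y_0)B'=0$. The latter is trivial if $\tilde h'(y_0)=0$, and otherwise follows from \eqref{eq:curve} and the continuity of $\tilde h'$.

At $y=y_0$, both sides of \eqref{eq:product} are thus constant on $I$, and evaluation at $x_0$ shows that the constant is zero. The first bracket has at most one zero in $I$, because $h'$ is injective there. By continuity, the second bracket vanishes on all of $I$. So $\nu'=k$ on $y_0-h(I)$, which is a neighborhood of $u$ because $h'(x_0)\neq0$.

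The zero set of the continuous function $\nu''$ is therefore open as well as closed. It is not $\R$, since $e^\nu$ is not integrable when $\nu$ is affine. Hence $\nu''$ has no zeros. Exchanging the roles of the two models shows that $\tilde\nu''$ has none either. Finally, \eqref{eq:factor} gives
\begin{equation}\label{eq:mixed}
\phi_2(x,y)=\pi_{xy}=-h'(x)\,\nu''(y-h(x))=-\tilde h'(y)\,\tilde\nu''(x-\tilde h(y)).
\end{equation}
Choose $y$ with $\tilde h'(y)\neq0$. Then the last expression is nonzero for every $x$. So $h'$ has no zeros, and neither has $\phi_2$.
\end{proof}

\end{document}
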